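# Validity of bootstrap goodness-of-fit tests for self-exciting point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kling and Vetter (2024) test a parametric point process model by bootstrapping the Laplace transform of time-rescaled residuals. They prove validity for inhomogeneous Poisson processes and leave the self-exciting case open. We settle it through a limit theorem for the whole residual empirical process in general intensity models, which covers Hawkes processes under both infill and long-span asymptotics. The recursive bootstrap is valid in both regimes, whereas the fixed intensity bootstrap can fail in the second. For infill models with a free scale factor we also bound the level error uniformly, without identifiability or finite dimension, and determine the detection rate of the test.

## 1 Introduction

Self-exciting point processes describe events whose occurrence raises the rate of further events, such as earthquakes, neuronal spikes and financial transactions. A model is specified through its conditional intensity and is usually fitted by maximum likelihood. The theory of this estimator goes back to Ogata (1978) for long observation windows, and to Chen and Hall (2013) for a fixed window with a growing baseline intensity.

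The standard check of a fitted model is that of Ogata (1988). Integrals of the true intensity between successive events are independent standard exponential variables, so one compares their fitted counterparts with the exponential law. As for i.i.d. data (Durbin, 1973), estimating the parameter changes the null distribution of such a comparison. In the i.i.d. case the parametric bootstrap corrects for this (Genest and Rémillard, 2008). Related tests exist for duration models (Perera et al., 2016).

For point processes, Kling and Vetter (2024) proposed a bootstrap test based on the empirical Laplace transform of the residuals. Their main theorem gives its asymptotic level for inhomogeneous Poisson processes, and their Remark 1(c) asks for a proof that covers Hawkes processes. Other work obtains valid tests by changing the procedure. Reynaud-Bouret et al. (2014) subsample repeated trials, and El-Aroui (2025) estimates the parameter sequentially. Baars et al. (2025) and Can et al. (2026) transform the compensated counting process into a distribution-free one. These results do not concern the bootstrap test, which the October 2026 version of Baars et al. still describes as established in the Poisson case.

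We improve the theorem of Kling and Vetter in three ways.

1. We find the limit of the residual empirical process for general predictable intensities and prove validity of the recursive bootstrap. This covers Hawkes processes in both regimes, and the Kolmogorov–Smirnov and Cramér–von Mises statistics as well as the Laplace statistic.
2. We show that the two bootstrap schemes of Cavaliere et al. (2023) are interchangeable under infill asymptotics, but not over long spans. There the fixed intensity scheme is strictly conservative for the exponential Hawkes model.
3. For infill models with a free scale factor and about $a_n$ events, we need only bounds on the baseline and the kernel and on their Lipschitz constants. Apart from Monte Carlo error, the level error is uniformly $O(a_n^{-1/2}\log^3a_n)$ in parametric models, including boundary and unidentified points. It is $O(a_n^{-1/6}\log a_n)$ in arbitrary models. The detection rate is exactly $a_n^{-1/4}$.

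The third result has classical relatives. Spacings tests for i.i.d. data are insensitive to parameter estimation (Wells et al., 1992) and have detection rate $n^{-1/4}$ (Sethuraman and Rao, 1970). Gill (1986) treats compensators that are known up to a factor.

Our proofs use the hazard martingale representation of the empirical process (Khmaladze, 1981), monotone bracketing of residuals (Koul and Ossiander, 1994), and the contiguity approach to the bootstrap (Genest and Rémillard, 2008). For the third result we combine the coupling of Komlós et al. (1975) with a stability argument in the style of Kurtz (1978).

Section 2 describes the models and tests, Section 3 states the results, and Section 4 contains the proofs.

## 2 Setting

At stage $n$ we observe the event times $t_1<t_2<\dots$ of a simple point process $N_n$ on $[0,1]$. Put $t_0=0$ and $\bar N=N_n(1)$. The null hypothesis is that the intensity equals $\lambda_n(t,\theta)=a_ny_n(t,\theta)$ for some $\theta\in\Theta$, where $a_n\to\infty$. The two main examples are
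$$\lambda_n(t,\theta)=a_n\mu(t,\theta)+\int_{[0,t)}g(t-s,\theta)\,dN_n(s),\tag{2.1}$$
$$\lambda_n(t,\theta)=a_n\Big\{\mu(\theta)+\int_{[0,t)}g(a_n(t-s),\theta)\,dN_n(s)\Big\}.\tag{2.2}$$
The *infill model* (2.1) is that of Kling and Vetter, whose theorem requires $g=0$. The *long-span model* (2.2) is an ordinary Hawkes process on $[0,a_n]$, with time divided by $a_n$.

Let $\hat\theta_n$ be a measurable maximiser of
$$\ell_n(\theta)=\int_0^1\log y_n(t,\theta)\,dN_n(t)-\int_0^1\lambda_n(t,\theta)\,dt.$$
With $F(x)=1-e^{-x}$, the residuals and their empirical process are
$$\hat E_i=\int_{t_{i-1}}^{t_i}\lambda_n(t,\hat\theta_n)\,dt,\qquad \mathbb G_n(x)=\bar N^{-1/2}\sum_{i\le\bar N}\big(1_{\{\hat E_i\le x\}}-F(x)\big).$$
Fix a weight $\beta\ge0$ with $0<\int_0^\infty\beta<\infty$, and let $\|\cdot\|$ be the norm of $L^2(\beta(u)du)$. The Laplace statistic is
$$T_n=\sqrt{\bar N}\,\|G_n\|,\qquad G_n(u)=\frac1{\bar N}\sum_{i\le \bar N}e^{-u\hat E_i}-\frac1{1+u}.\tag{2.3}$$
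Note that $\sqrt{\bar N}G_n(u)=\int_0^\infty ue^{-ux}\mathbb G_n(x)dx$. Unless we refer to (2.3), $T_n$ may also denote $\sup|\mathbb G_n|$ or $(\int\mathbb G_n^2dF)^{1/2}$. All statistics are zero if $\bar N=0$.

Cavaliere et al. (2023) give two resampling schemes.

* The *recursive bootstrap* simulates a new path from the model at $\hat\theta_n$ and recomputes everything from that path.
* The *fixed intensity bootstrap* freezes the functions $\lambda_n(\cdot,\theta)$ at their observed values. It simulates a Poisson process with intensity $\lambda_n(\cdot,\hat\theta_n)$, and uses the frozen functions for the new likelihood and residuals.

Write $F_n^*$ for the conditional distribution function of the bootstrap statistic. Given $\alpha\in(0,1)$ and $B$ replicates, the test rejects if $T_n$ is at least the $\lceil(1-\alpha)B\rceil$-th smallest replicate. We denote its rejection probability by $\pi_{n,B}$.

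## 3 Results

Put $U_n=\partial_\theta\log y_n$, $\bar y_n=\sup_\theta y_n$ and $W_n=1+\sup_\theta(|U_n|+|\partial_\theta U_n|)$. Let $\omega_n(t,\cdot)$ be the modulus of continuity of $\theta\mapsto\partial_\theta U_n(t,\theta)$. The effect of estimation is described by
$$\Gamma_n(x,\theta)=\int_0^1\phi_x(A_n(t,\theta))\,\partial_\theta y_n(t,\theta)\,dt,$$
where
$$\phi_x(v)=e^{v-x}1_{\{v\le x\}},\qquad A_n(t,\theta)=\int_{t_{N_n(t-)}}^t\lambda_n(s,\theta)\,ds.$$
Thus $A_n$ is the rescaled time since the last event.

**Condition 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex, with interior point $\theta_0$. The processes $y_n(\cdot,\theta)$ are positive, predictable for a filtration $(\mathcal F^n_t)$, and $C^2$ in $\theta$. The intensity of $N_n$ is $\lambda_n(\cdot,\theta_n)$, where $\theta_n$ is $\mathcal F_0^n$-measurable and $\theta_n\to\theta_0$. This limit and those below are in probability.

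(a) $J_n=\int_0^1W_n^3\bar y_n\,dt$ is finite and $O_P(1)$, and $\int_0^1\omega_n(t,\delta_n)\bar y_n\,dt\to0$ whenever $\delta_n\to0$.

(b) For each $\theta\ne\theta_0$ there is $\epsilon>0$ such that $\int_0^1(\sqrt{y_n(t,\theta)}-\sqrt{y_n(t,\theta_0)})^2dt>\epsilon$ with probability tending to one.

(c) At $\theta=\theta_0$, the integrals of $y_n$, $U_ny_n$ and $U_nU_n^\top y_n$ over $[0,1]$ tend to deterministic limits $\kappa>0$, $m$ and $\mathcal I$, with $\mathcal I$ invertible.

(d) For each $x\ge0$, $\Gamma_n(x,\theta_0)$ has a deterministic limit $\Gamma(x)$.

Parts (a)–(c) are likelihood conditions of the usual kind, and (d) is one more law of large numbers. The first lemma is standard, but we need it for a random $\theta_n$. Let $dM_n=dN_n-\lambda_n(t,\theta_n)dt$ and $\Delta_n=a_n^{-1/2}\int_0^1U_n(t,\theta_n)dM_n(t)$.

**Lemma 1.** *Under Condition 1(a)–(c) we have $\bar N/a_n\to\kappa$ in probability, $\Delta_n\Rightarrow\mathcal N(0,\mathcal I)$, and*
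$$\sqrt{a_n}(\hat\theta_n-\theta_n)=\mathcal I^{-1}\Delta_n+o_P(1).$$
*If $h_n\to h$, then $\ell_n(\theta_n+h_n/\sqrt{a_n})-\ell_n(\theta_n)=h^\top\Delta_n-h^\top\mathcal Ih/2+o_P(1)$.*

**Theorem 1.** *Under Condition 1, $\mathbb G_n$ converges weakly in $\ell^\infty[0,\infty]$ to a continuous centred Gaussian process $\mathbb G$ with covariance*
$$F(x\wedge x')-F(x)F(x')-\kappa^{-1}\Gamma(x)^\top\mathcal I^{-1}\Gamma(x').\tag{3.1}$$
*Each of the three statistics $T_n$ converges weakly to a law with a continuous distribution function $V$.*

Let $V^*$ be the distribution function obtained when $\Gamma(x)$ is replaced by $xe^{-x}m$ in (3.1).

**Corollary 1.** *Assume Condition 1 with $\theta_n\equiv\theta_0$ and the natural filtration of $N_n$. Assume that each $\theta\in\Theta$ defines a non-explosive process.*

*(a) For the recursive bootstrap, $\sup|F_n^*-V|\to0$ in probability, and $\pi_{n,B}\to\alpha$ as $n,B\to\infty$.*

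*(b) For the fixed intensity bootstrap, $\sup|F_n^*-V^*|\to0$ in probability. If $\Gamma(x)=xe^{-x}m$ for all $x$, then $\pi_{n,B}\to\alpha$.*

We now turn to Hawkes processes. In the next two conditions, $\Theta$ and $\theta_0$ are as in Condition 1. We write $g*c(t)=\int_0^tg(t-s)c(s)ds$.

**Condition 2.** Model (2.1) holds, with $\mu>0$ and $g\ge0$ of class $C^2$ on $[0,1]\times\Theta$. Let $c$ solve $c=\mu(\cdot,\theta_0)+g(\cdot,\theta_0)*c$, and put $y(\cdot,\theta)=\mu(\cdot,\theta)+g(\cdot,\theta)*c$. We require that $y(\cdot,\theta)\not\equiv c$ for $\theta\neq\theta_0$, and that $\int_0^1\partial_\theta y\,\partial_\theta y^\top/y\,dt$ is invertible at $\theta_0$.

**Condition 3.** Model (2.2) holds, with $\mu>0$ and $g\ge0$ of class $C^2$ in $\theta$, and $\int_0^\infty g(t,\theta_0)dt<1$. One bounded integrable function $\bar g(t)$ dominates $g$ and its first two $\theta$-derivatives. The map $\theta\mapsto(\mu(\theta),g(\cdot,\theta))\in\mathbb R\times L^2$ takes its value at $\theta_0$ nowhere else, and its derivative at $\theta_0$ is injective.

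**Theorem 2.**

*(a) Condition 2 implies Condition 1 for every deterministic sequence $\theta_n\to\theta_0$, with $\Gamma(x)=xe^{-x}m$. Both bootstrap tests therefore have asymptotic level $\alpha$.*

*(b) Condition 3 implies Condition 1 for $\theta_n\equiv\theta_0$. The recursive bootstrap test therefore has asymptotic level $\alpha$.*

*(c) In (2.2), let $\theta=(\nu,\eta,\gamma)$ range over a compact box in $(0,\infty)^3$, with $\mu=\nu$ and $g(t)=\eta e^{-\gamma t}$. Let the true parameter be interior, with $\eta<\gamma$. For the statistic (2.3) and the fixed intensity bootstrap, $\lim_{n,B\to\infty}\pi_{n,B}<\alpha$ for every $\alpha\in(0,1)$.*

These conditions exclude a case of practical interest, a Hawkes model fitted to Poisson data. There $\eta=0$ lies on the boundary and $\gamma$ is not identified. Our last theorem removes such restrictions under infill asymptotics.

We now identify a parameter with the pair $\theta=(\mu,g)$ in (2.1). For $R\ge1$, let $\mathcal L_R$ be the set of pairs of $R$-Lipschitz functions on $[0,1]$ with $1/R\le\mu\le R$ and $0\le g\le R$.

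**Condition 4.** The null model is $\Theta=\{s\vartheta:s>0,\ \vartheta\in\mathcal M\}$. Here $\mathcal M\subset\mathcal L_R$ is non-empty and closed in the supremum norm, and may depend on $n$.

The set $\mathcal M$ is compact, so $\hat\theta_n$ exists when $\bar N\ge1$. Let $e^{H_n}$ be the smallest size of a $1/a_n$-net of $\mathcal M$ in the supremum norm, and put
$$\varepsilon_n=\frac{\log^3a_n+\min\{H_n,\ a_n^{1/3}\log a_n\}}{\sqrt{a_n}}.$$
For a true pair $\theta=(\mu,g)$, not necessarily in $\Theta$, let $c=\mu+g*c$. Its distance from the model is
$$\delta(\theta)=\inf_{(\mu',g')\in\Theta}\|\mu'+g'*c-c\|_{L^2[0,1]},$$
which vanishes under the null hypothesis. Let $V_0$ be the distribution function of $\|Y\|$, where $Y$ is centred Gaussian with
$$\operatorname{Cov}(Y(u),Y(v))=\frac{u^2v^2}{(1+u)^2(1+v)^2(1+u+v)}.$$
This is also the limit law for i.i.d. exponential data with estimated scale.

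**Theorem 3.** *Assume Condition 4, and use the statistic (2.3) with the recursive bootstrap. There is a constant $K$, depending only on $R$ and $\beta$, such that for all $a_n\ge3$, $B\ge1$ and true pairs $\theta\in\mathcal L_R$,*
$$\sup_z|P_\theta(T_n\le z)-V_0(z)|\le K\big(\varepsilon_n+\sqrt{a_n}\,\delta(\theta)^2\big),\tag{3.2}$$
$$|\pi_{n,B}-\alpha|\le K\big(\varepsilon_n+\sqrt{a_n}\,\delta(\theta)^2\big)+1/B.\tag{3.3}$$
*Conversely, $\pi_{n,B}\to1$ along any true pairs $\theta_n\in\mathcal L_R$ with $a_n^{1/4}\delta(\theta_n)\to\infty$.*

**Remark 1.**

(a) Since $\bar N/a_n\to\kappa$, the conclusions of Theorems 1 and 2 and Corollary 1 carry over to the normalisation $\sqrt{a_n}\|G_n\|$ of Kling and Vetter. Their theorem corresponds to $g=0$ in Theorem 2(a). Condition 2 is their Condition 2, with convexity and identifiability added to make the global maximiser consistent. For a consistent root of the likelihood equation, Theorem 1 needs neither addition: replace $\Theta$ by a ball around $\theta_0$ and skip the consistency step.

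(b) If $\mathcal M$ is a fixed Lipschitz image of a compact subset of $\mathbb R^d$, then $\varepsilon_n=O(a_n^{-1/2}\log^3a_n)$. An example is $\mathcal M=\{(1,\eta e^{-\gamma t}):0\le\eta,\gamma\le\sqrt R\}$, which includes $\eta=0$. For every $\mathcal M$ we have $\varepsilon_n=O(a_n^{-1/6}\log a_n)$. We do not claim that these level bounds are optimal.

(c) By (3.2), quantiles of $V_0$ can replace the bootstrap under Condition 4. By (3.3), the test has no asymptotic power beyond its level when $\delta(\theta_n)=o(a_n^{-1/4})$.

## 4 Proofs

We mostly drop the index $n$. The letter $K$ stands for finite positive constants whose values may differ between occurrences. Without a parameter argument, $\lambda,y,U,A$ are evaluated at the true parameter.

Put $E_i=\int_{t_{i-1}}^{t_i}\lambda\,dt$. After continuing $N$ beyond time 1 by an independent Poisson process, the $E_i$ are i.i.d. standard exponential by the time change theorem.

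We use Lenglart's inequality and Rebolledo's central limit theorem (Andersen et al., 1993, Section II.5). The former gives two facts for predictable $w$. If $\int w^2y\,dt=O_P(1)$, then $\int w\,dM=O_P(\sqrt a)$. If $\int|w|y\,dt$ is $O_P(1)$ or $o_P(1)$, then so is $a^{-1}\int|w|\,dN$. For $|w|\le1$ we also use Bernstein's inequality (van de Geer, 1995, Lemma 2.1):
$$P\Big(\Big|\int w\,dM\Big|\ge z,\ \int w^2\lambda\,dt\le v\Big)\le2e^{-z^2/(2v+2z)}.\tag{4.1}$$

### 4.1 Proof of Lemma 1

The $\theta$-derivatives of the integrands in Condition 1(c) are bounded by $KW^3\bar y$. The same limits therefore hold at $\theta_n$, and $\bar N/a\to\kappa$ follows. Rebolledo's theorem gives the limit of $\Delta_n$, with Lyapunov's condition supplied by $a^{-1/2}J_n\to0$.

For fixed $\theta$, the inequality $\log z\le2(\sqrt z-1)$ yields
$$\frac{\ell(\theta)-\ell(\theta_n)}a\le\frac1a\int\log\frac{y(t,\theta)}{y(t)}\,dM-\int\big(\sqrt{y(t,\theta)}-\sqrt{y(t)}\big)^2dt.$$
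The first term is $o_P(1)$. For $\theta\neq\theta_0$, Condition 1(b) thus puts the left side below a negative constant with probability tending to one. The function $\ell/a$ has Lipschitz constant at most $a^{-1}\int W\,dN+J_n=O_P(1)$. A finite cover of $\{\theta\in\Theta:|\theta-\theta_0|\ge\epsilon\}$ now proves $\hat\theta_n\to\theta_0$.

Next,
$$a^{-1}\partial_\theta^2\ell(\theta_n)=a^{-1}\int\partial_\theta U\,dM-\int UU^\top y\,dt\to-\mathcal I.$$
On a ball of radius $\delta_n\to0$ around $\theta_n$, the normalised Hessian varies by at most
$$a^{-1}\int\omega(t,\delta_n)\,dN+\int\omega(t,\delta_n)\bar y\,dt+K\delta_nJ_n=o_P(1).$$
Since $\partial_\theta\ell(\theta_n)=\sqrt a\Delta_n$, Taylor's formula for $\partial_\theta\ell$ and for $\ell$ gives the two expansions. ∎

### 4.2 Proof of Theorem 1

For a non-negative integrable function $\tilde\lambda$, define $\tilde A$ and $\tilde E_i$ as $A$ and $E_i$, with $\tilde\lambda$ in place of $\lambda$. Put $\tilde S(x)=\sum_{i\le\bar N}(1_{\{\tilde E_i\le x\}}-F(x))$. Write $S$ and $\hat S$ for the versions with the true and the fitted intensity.

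Direct integration gives $1_{\{v\le x\}}-F(x)=\phi_x(v)-\int_0^v\phi_x$. Summing over the intervals between events, we obtain
$$\Big|\tilde S(x)-\int_0^1\phi_x(\tilde A)\,(dN-\tilde\lambda\,dt)\Big|\le1,\tag{4.2}$$
where the error comes from the last, incomplete interval. In the same way, for bounded integrable $w$ and fixed $t$,
$$\frac1a\int_0^tw(A)\lambda\,ds=\frac1a\sum_{i\le N(t)}\int_0^{E_i}w+O(a^{-1})=\frac{N(t)}a\int_0^\infty w(v)e^{-v}dv+o_P(1).\tag{4.3}$$

The following pathwise bound takes the place of any calculation with the conditional law of the next event:
$$\int_0^1|\phi_x(\tilde A)-\phi_x(A)|\,\lambda\,dt\le4\int_0^1|\tilde\lambda-\lambda|\,dt.\tag{4.4}$$
To prove it, consider one interval between events, or the last interval, and let $D$ be the integral of $|\tilde\lambda-\lambda|$ over it. There $|\tilde A-A|\le D$, so $|\phi_x(\tilde A)-\phi_x(A)|\le|d\phi_x|([A-D,A+D])$. The measure $|d\phi_x|$ has mass 2 on $\mathbb R$, and $\lambda\,dt=dA$. By Fubini's theorem, the interval contributes at most $4D$.

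This argument does not use that $\lambda$ is the true intensity. With the Cauchy–Schwarz inequality it gives
$$\sup_x|\Gamma_n(x,\theta)-\Gamma_n(x,\theta')|\le KJ_n|\theta-\theta'|^{1/2}.\tag{4.5}$$

**Step 1: the drift converges uniformly.** By (4.5), $\Gamma_n(x,\theta_n)\to\Gamma(x)$ for each $x$. We have $\int|\phi_x-\phi_{x'}|\le2|x-x'|$ and $\int_0^v\phi_x\le1\wedge e^{v-x}$. Hence Cauchy–Schwarz gives
$$|\Gamma_n(x,\theta_n)-\Gamma_n(x',\theta_n)|^2\le2J_n\frac{\bar N+1}a|x-x'|,$$
$$\sup_{x'\ge x}|\Gamma_n(x',\theta_n)|^2\le J_n\cdot\frac1a\sum_{i\le\bar N+1}(1\wedge e^{E_i-x}).$$
The last average tends to $\kappa(1+x)e^{-x}$. So $\Gamma$ is continuous on $[0,\infty]$ with $\Gamma(\infty)=0$, and the convergence is uniform in $x$.

**Step 2: predictable perturbations.** Let $\mathcal X_n=\{F^{-1}(j/\lceil a\rceil):0\le j<\lceil a\rceil\}$. If $\tilde\lambda$ is predictable and $\int|\tilde\lambda-\lambda|dt=O_P(\sqrt a)$, then
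$$\max_{x\in\mathcal X_n}\Big|\tilde S(x)-S(x)+\int\phi_x(\tilde A)(\tilde\lambda-\lambda)\,dt\Big|=o_P(\sqrt a).\tag{4.6}$$
Indeed, by (4.2) the expression is within 2 of $\int(\phi_x(\tilde A)-\phi_x(A))dM$. By (4.4), with probability tending to one, all these martingales have predictable variation at most $a^{3/5}$. Now apply (4.1) with $z=a^{2/5}$ and take a union bound over $\mathcal X_n$.

**Step 3: the fitted intensity.** This intensity is not predictable, so we bracket it. Fix $h\in\mathbb R^d$ and $\delta>0$. Let $\lambda^+(t)$ and $\lambda^-(t)$ be the maximum and minimum of $\lambda(t,\theta_n+h'/\sqrt a)$ over $|h'-h|\le\delta$. These parameters lie in $\Theta$ outside an $\mathcal F_0$-event of vanishing probability, on which we set $\lambda^\pm=\lambda$. Both processes are predictable. Off that event, Taylor's formula gives
$$|\lambda^\pm-\lambda-\sqrt a\,h^\top\partial_\theta y|\le\big(\delta\sqrt a+K(|h|+\delta)^2\big)W^2\bar y.$$
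So (4.6) applies to $\lambda^\pm$. By (4.4) and Cauchy–Schwarz,
$$\sup_x\Big|\int(\phi_x(A^\pm)-\phi_x(A))\,\partial_\theta y\,dt\Big|^2\le\frac{4J_n}a\int|\lambda^\pm-\lambda|\,dt=o_P(1).$$
Together with Step 1, this shows
$$\max_{x\in\mathcal X_n}\big|a^{-1/2}(S^\pm(x)-S(x))+h^\top\Gamma(x)\big|\le\delta J_n+o_P(1).$$
Put $\hat h=\sqrt a(\hat\theta_n-\theta_n)$. On $\{|\hat h-h|\le\delta\}$ we have $S^+\le\hat S\le S^-$. Since $\hat h$ is tight, we may cover a large ball by finitely many $\delta$-balls and then let $\delta\to0$. With Lemma 1, this proves
$$a^{-1/2}\hat S(x)=a^{-1/2}S(x)-\Gamma(x)^\top\mathcal I^{-1}\Delta_n+o_P(1)\tag{4.7}$$
uniformly on $\mathcal X_n$.

The process $a^{-1/2}S$ is asymptotically equicontinuous for the metric $|F(x)-F(x')|$. This follows from $\bar N/a\to\kappa$ and the weak convergence of the sequential empirical process (van der Vaart and Wellner, 1996, Theorem 2.12.1). Also, $\hat S+\bar NF$ is non-decreasing, and $\bar NF$ grows by $O_P(1)$ between consecutive points of $\mathcal X_n\cup\{\infty\}$. So (4.7) holds uniformly on $[0,\infty]$.

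**Step 4: the limit.** By (4.2), $a^{-1/2}S(x)=a^{-1/2}\int\phi_x(A)dM+o(1)$. By (4.3), the predictable covariation of two such martingales tends to
$$\kappa\int_0^\infty\phi_x(v)\phi_{x'}(v)e^{-v}dv=\kappa\{F(x\wedge x')-F(x)F(x')\}.$$
The covariation with $\Delta_n$ is $\Gamma_n(x,\theta_n)\to\Gamma(x)$. Rebolledo's theorem, (4.7) and equicontinuity give $\mathbb G_n\Rightarrow\mathbb G$ with covariance (3.1).

This covariance differs from that of a Brownian bridge by a kernel of finite rank, so $\mathbb G$ is not degenerate. Each of the three functionals is continuous and is a norm on $C[0,\infty]$. For (2.3), this uses analyticity and uniqueness of Laplace transforms. The norm of a non-zero centred Gaussian element of a separable Banach space has a continuous law (Davydov et al., 1998, Section 11). ∎

### 4.3 Proof of Corollary 1

We first record a general bound. Suppose that $V$ is continuous, $\sup_z|P(T_n\le z)-V(z)|\le\epsilon$, and $P(\sup|F_n^*-V|>\epsilon)\le\epsilon$. Then
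$$|\pi_{n,B}-\alpha|\le3\epsilon+1/B.\tag{4.8}$$
Indeed, $F_n^*(T_n)$ is within Kolmogorov distance $3\epsilon$ of the uniform law. Further, $\pi_{n,B}=\mathbb E\,q_B(F_n^*(T_n))$, where $q_B(p)=P(\mathrm{Bin}(B,p)\ge k)$ and $k=\lceil(1-\alpha)B\rceil$. The function $q_B$ increases from 0 to 1, and its integral $1-k/(B+1)$ is within $1/B$ of $\alpha$.

(a) Let $h_n\to h$. By Lemma 1 and Le Cam's first lemma, the laws at $\theta_0+h_n/\sqrt a$ are contiguous to those at $\theta_0$. Parts (a)–(d) of Condition 1 concern statistics whose definitions do not involve $\theta_n$, and they persist under contiguous laws. Theorem 1 therefore applies along every such sequence, with the same $V$. Hence
$$\sup_z|P_{\theta_0+h/\sqrt a}(T_n\le z)-V(z)|\to0$$
uniformly for bounded $h$. Tightness of $\hat h$ gives the claim on $F_n^*$, and (4.8) gives the level.

(b) Consider the bootstrap process in a filtration that contains the original data at time zero. Its true parameter is the $\mathcal F_0$-measurable variable $\hat\theta_n$. The intensities are unchanged, so Condition 1(a)–(c) holds.

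For (d), pass to the time scale $s=\int_0^t\lambda(v,\hat\theta_n)dv$. Given the data, the bootstrap process is then standard Poisson and $U$ is deterministic. For $s>x$, the variable $\phi_x(A^*)$ depends only on the points in $[s-x,s)$ and has mean $xe^{-x}$. Thus each coordinate of
$$\Gamma_n^*(x,\hat\theta_n)=a^{-1}\int\phi_x(A^*)\,U\,ds$$
has conditional variance at most $2xa^{-2}\int|U|^2ds\le2xJ_n/a$. The conditional mean is within $(xJ_n/a)^{1/2}$ of $xe^{-x}\int\partial_\theta y(t,\hat\theta_n)dt$. By (4.5), part (d) holds with limit $xe^{-x}m$.

Theorem 1 now gives unconditional convergence to $V^*$. Condition 1 also persists after conditioning on $\mathcal F_0$-events whose probabilities are bounded away from zero. If either of the events $\{\pm(F_n^*(z)-V^*(z))>\epsilon\}$ had this property along a subsequence, conditioning on it would contradict Theorem 1. So $F_n^*(z)\to V^*(z)$ in probability, and continuity of $V^*$ makes this uniform. The last claim follows from (4.8). ∎

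### 4.4 Proof of Theorem 2

The kernels are bounded, so no process under consideration explodes.

(a) Put $C(t)=\int_0^tc$. We have $\sup_t|N(t)/a-C(t)|\to0$ in probability. This is Lemma 1(a) of Kling and Vetter (2024), and also follows from (4.11) below and Gronwall's inequality. Integration by parts shows that $y_n$ and $\partial_\theta y_n$ converge, uniformly in $(t,\theta)$, to the function $y$ of Condition 2 and its derivative. This gives Condition 1(b) and (c).

The functions $y_n$ are bounded below. Their first two $\theta$-derivatives, and $y_n$ itself, are bounded by $K(1+\bar N/a)$. Together with uniform continuity of $\partial_\theta^2\mu$ and $\partial^2_\theta g$, this gives Condition 1(a).

By (4.3), the measures $a^{-1}\phi_x(A)\lambda\,dt$ converge weakly in probability to $xe^{-x}c(t)dt$. Also, $U_n(\cdot,\theta_n)$ converges uniformly to the continuous function $\partial_\theta y(\cdot,\theta_0)/c$. Thus $\Gamma_n(x,\theta_n)\to xe^{-x}m$, and (4.5) gives Condition 1(d).

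(b) We work on the time scale $[0,a]$. In the cluster representation of Hawkes and Oakes (1974), $N$ consists of those clusters of a stationary ergodic Hawkes process $N^\circ$ that start after time zero. The mean density of $N^\circ-N$ is bounded and tends to zero as $t\to\infty$. Hence
$$\mathbb E\int_{(-\infty,t)}\bar g(t-s)\,d(N^\circ-N)(s)\to0.$$
The stationary process $X(t)=1+\int_{(-\infty,t)}\bar g(t-s)dN^\circ(s)$ has all moments. Indeed, the $k$-th cumulant of the integral is at most $\mu\|\bar g\|_1\|\bar g\|_\infty^{k-1}$ times the $k$-th moment of the size of a subcritical cluster.

The intensity and its first two $\theta$-derivatives are bounded by $KX(t)$, and the intensity is bounded below. As $t\to\infty$, they differ from their stationary versions by $o_P(1)$, uniformly in $\theta$.

The variable $\phi_x(A(t))$ also differs from its stationary version by $o_P(1)$. It depends only on the events and the intensity in $[t-x/\mu(\theta_0),t)$. In this window the events of $N$ and $N^\circ$ agree with probability tending to one, and the integrated difference of the intensities is $o_P(1)$. The jump of $\phi_x$ does not matter: $A^\circ$ is stationary and equals $x$ at only countably many times, so $P(A^\circ(t)=x)=0$.

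Each integrand in Condition 1(b)–(d) is bounded by a polynomial in $X(t)$. Its difference from the stationary version therefore tends to zero in $L^1$, and the ergodic theorem gives the limits. The same domination gives $J_n=O_P(1)$.

Let $w_\mu$ and $w_g$ be the moduli of continuity in $\theta$ of $\partial^2_\theta\mu$ and $\partial_\theta^2g$. Then
$$\omega(t,\delta)\le KX(t)^3\Big\{\delta+w_\mu(\delta)+\int_{(-\infty,t)}w_g(t-s,\delta)\,dN^\circ(s)\Big\}.$$
For $\delta\le1$ the term in braces is stationary and at most $KX(t)$. Its mean tends to zero with $\delta$, by dominated convergence. This completes Condition 1(a).

Finally, $N^\circ$ has spectral density $\kappa/(2\pi|1-\hat g|^2)$, where $\hat g$ is the Fourier transform of the true kernel (Hawkes, 1971). So $\operatorname{Var}\int w\,dN^\circ\ge\kappa\|w\|_2^2/4$ for $w\in L^1\cap L^2$. Thus $b+\int w\,dN^\circ$ vanishes almost surely only if $w=0$ and $b=0$. The last two assumptions of Condition 3 now show that the limit in Condition 1(b) is positive and that $\mathcal I$ is invertible.

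(c) Condition 3 holds for this model. Write $\Gamma(x)=xe^{-x}m+D(x)$. For $v=(\nu,\eta,0)^\top$ we have $v^\top U\equiv1$. So $\mathcal Iv=m$ and $v^\top m=\kappa$, and (4.3) gives $v^\top D\equiv0$. Consequently, the covariance belonging to $V^*$ exceeds (3.1) by exactly
$$\kappa^{-1}D(x)^\top\mathcal I^{-1}D(x').$$

We show that $D\not\equiv0$, again on the time scale $[0,a]$. Since $\partial_\nu y=1$, we have $m_1=1$, and $\Gamma_1(x)$ is at most the limiting fraction of time with $A\le x$. After an event $t_i$, the inequality $A\le x$ lasts at most $x/\nu$. During that time the intensity is at least $(y(t_i)+\eta)e^{-\gamma x/\nu}$. So it in fact lasts at most $xe^{\gamma x/\nu}/(y(t_i)+\eta)$. By Jensen's inequality,
$$\frac1a\sum_{t_i\le a}\frac1{y(t_i)+\eta}=\frac1a\int_0^a\frac{y}{y+\eta}\,dt+o_P(1)\le\frac\kappa{\kappa+\eta}+o_P(1).$$
Hence $\Gamma_1(x)\le xe^{\gamma x/\nu}\kappa/(\kappa+\eta)$, which is less than $xe^{-x}$ for small $x>0$.

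The squared limits under $V$ and $V^*$ are $\sum\sigma_j\xi_j^2$ and $\sum\sigma_j^*\xi_j^2$. Here the $\xi_j$ are independent standard normal, and the weights are the ordered eigenvalues of the two covariance operators on $L^2(\beta)$. The min–max principle gives $\sigma_j\le\sigma_j^*$. The Laplace transform of $D$ is non-zero in $L^2(\beta)$, so the traces differ and $\sigma_j<\sigma_j^*$ for some $j$.

For each $z>0$, the event $\sum\sigma_k\xi_k^2<z^2<\sigma_j^*\xi_j^2$ then has positive probability. So $V(z)>V^*(z)$. By Corollary 1(b), $\pi_{n,B}\to1-V(z^*)<\alpha$, where $z^*$ is the unique $(1-\alpha)$-quantile of $V^*$. ∎

### 4.5 Proof of Theorem 3

Constants now depend only on $R$ and $\beta$, and we may assume that $a$ is large. We call an event *likely* if its probability is at least $1-K/a$. Put
$$k_n=\lceil10Re^Ra\rceil,\qquad b_n=\log a+\min\{H_n,a^{1/3}\log a\}.$$

**Step 1: pathwise bounds.** Let $\Pi$ be the Poisson process with spacings $E_i$, and $\Lambda(t)=\int_0^t\lambda$. Then
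$$N(t)=\Pi(\Lambda(t)),\qquad\Lambda(t)=a\int_0^t\mu+\int_0^tg(t-s)N(s)\,ds.\tag{4.9}$$
Poisson tail bounds and a union bound over integer endpoints show that the following event is likely:
$$\begin{gathered}a^{-3}\le E_i\le3\log a\quad(i\le k_n),\\ |\Pi(s)-\Pi(s')-(s-s')|\le K\big(\sqrt{|s-s'|\log a}+\log a\big)\quad(0\le s,s'\le k_n).\end{gathered}\tag{4.10}$$
We work on this event. As long as $\Lambda\le k_n$ we have $N\le\Lambda+a$, so Gronwall's inequality gives $\Lambda\le2Re^Ra\le k_n/5$. By continuity, this bound holds on all of $[0,1]$. With $C(t)=\int_0^tc$, a second use of Gronwall's inequality gives
$$\sup_t|N(t)-aC(t)|\le K\sqrt{a\log a},\qquad a/K\le\bar N\le k_n/2.\tag{4.11}$$

Maximising the likelihood over the scale factor yields $\int_0^1\lambda(t,\hat\theta_n)dt=\bar N$. It follows that $\hat\theta_n$ lies in
$$\Theta'=\{s\vartheta:1/K_0\le s\le K_0,\ \vartheta\in\mathcal M\}\subset\mathcal L_{K_0R}$$
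for a constant $K_0$, and that
$$\sum_{i\le\bar N}(\hat E_i-1)=O(\log a).\tag{4.12}$$
We enlarge $K_0$ so that the infimum defining $\delta(\theta)$ is attained in $\Theta'$. This is possible because $c$, and $\mu'+g'*c$ for $(\mu',g')\in\mathcal M$, take values in $[1/K,K]$.

For $\theta'\in\Theta'$ and $i\le k_n$ define
$$r(t)=\frac{\lambda(t,\theta')}{\lambda(t)}-1,\qquad r_i=r(t_{i-1}+)1_{\{t_{i-1}<1\}},\qquad Q(\theta')=\sum_{i\le\bar N}r_i^2.$$
The variable $r_i$ is a function of $E_1,\dots,E_{i-1}$. It involves at most $k_n$ events, so on the whole probability space it is $K$-Lipschitz in $\theta'$ and satisfies $1/K\le1+r_i\le K$. On (4.10), the function $r$ is $K$-Lipschitz between events and has jumps of size at most $K/a$. Therefore
$$\sum_{i<\bar N}|r_{i+1}-r_i|\le K,\qquad\sum_{i\le\bar N}(1+E_i)\sup_{t_{i-1}<t\le t_i}|r(t)-r_i|\le K\log a.\tag{4.13}$$

Set
$$f_u(x)=e^{-ux}-\frac1{1+u}+\frac{u(x-1)}{(1+u)^2},\qquad\psi_u(x)=xf_u'(x).$$
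Let $\Psi$ consist of all $\psi_u$, $u\ge0$, and the two functions $x-1$ and $1_{[1,2]}(x)-(e^{-1}-e^{-2})$. Every member has mean zero under the exponential law and is bounded in absolute value by $1+x$. The next two lemmas are proved in Sections 4.6 and 4.7.

**Lemma 2.** *For each $\zeta>0$ there is $K_\zeta$ such that the following event is likely. For all $\theta'\in\Theta'$, $\psi\in\Psi$ and $j\in\{1,2\}$,*
$$\Big|\sum_{i\le\bar N}r_i^j\,\psi(E_i)\Big|\le\zeta Q(\theta')+K_\zeta b_n.$$

**Lemma 3.** *The process $N$ and a copy of $Y$ can be constructed on one probability space so that the following event is likely:*
$$\Big\|\bar N^{-1/2}\sum_{i\le\bar N}f_\cdot(E_i)-Y\Big\|\le Ka^{-1/2}\log^3a.$$

We work on these events too, using finitely many fixed values of $\zeta$.

**Step 2: the error of the fit.** By (4.13),
$$\ell(\theta')-\ell(\theta)=\sum_{i\le\bar N}\{\log(1+r_i)-r_i\}-\sum_{i\le\bar N}r_i(E_i-1)+O(\log a).$$
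By Lemma 2 with small $\zeta$, this lies between $-KQ(\theta')-Kb_n$ and $-Q(\theta')/K+Kb_n$. Since $\hat\theta_n$ maximises $\ell$, we get $Q(\hat\theta_n)\le K(\inf_{\Theta'}Q+b_n)$.

For $\theta'=(\mu',g')$, put $\bar r=(\mu'+g'*c)/c-1$. This function is bounded by $K$ and $K$-Lipschitz. Integration by parts and (4.11) give $|r_i-\bar r(t_i)|\le K\sqrt{(\log a)/a}$ for $i\le\bar N$. Since $\bar r(1)^2+\int|(\bar r^2)'|\le K\|\bar r\|_2$, they also give
$$\Big|\int\bar r^2\,d(N-aC)\Big|\le K\sqrt{a\log a}\,\|\bar r\|_2\le\frac a2\int\bar r^2c\,dt+K\log a.$$
So $Q(\theta')+\log a$ and $a\|\bar r\|_2^2+\log a$ agree up to constant factors, uniformly on $\Theta'$. We conclude that
$$a\,\delta(\theta)^2/K-K\log a\le Q(\hat\theta_n)\le K\big(a\,\delta(\theta)^2+b_n\big).\tag{4.14}$$

**Step 3: the upper bounds.** From now on $\theta'=\hat\theta_n$. On $[1/K,K]$, the map $w\mapsto f_u(wx)$ has first derivative bounded by $K(1+x)$. Its second derivative is $u^2x^2e^{-uwx}\in[0,K]$. Both bounds are uniform in $u$. By (4.12) and (4.13),
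$$\bar NG_n(u)=\sum_{i\le\bar N}f_u(\hat E_i)+O(\log a)=\sum_{i\le\bar N}f_u((1+r_i)E_i)+O(\log a).\tag{4.15}$$
Expand in $r_i$. The linear term is $\sum r_i\psi_u(E_i)$, which Lemma 2 controls, and the remainder is at most $KQ(\hat\theta_n)$. With (4.14) and Lemma 3, it is likely that
$$\big|T_n-\|Y\|\big|\le K\big(\varepsilon_n+\sqrt a\,\delta(\theta)^2\big).$$

This proves (3.2) once we know that $\|Y\|$ has a bounded density. Write $\|Y\|^2=\sum\sigma_j\xi_j^2$ with decreasing weights and $\sigma_1>0$. The case $\sigma_2=0$ is clear. Otherwise, the sum of the first two terms has density at most $Ke^{-z/(4\sigma_1)}$, and the rest has a finite exponential moment of order $1/(4\sigma_1)$. So $\|Y\|$ has density at most $Kze^{-z^2/(4\sigma_1)}$.

On (4.10) we have $\hat\theta_n\in\mathcal L_{K_0R}$ and $\delta(\hat\theta_n)=0$. Applying (3.2) with $K_0R$ in place of $R$ gives $\sup|F_n^*-V_0|\le K\varepsilon_n$ on this event. Now (4.8) proves (3.3).

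**Step 4: power.** Choose a compact interval $I\subset(0,\infty)$ with $\int_I\beta>0$. For $u\in I$, the formula for the second derivative shows that
$$f_u((1+r_i)x)\ge f_u(x)+r_i\psi_u(x)+K^{-1}r_i^21_{[1,2]}(x).$$
Insert this in (4.15) and use Lemma 2 with $j=1,2$ and small $\zeta$. This gives
$$\bar NG_n(u)-\sum_{i\le\bar N}f_u(E_i)\ge Q(\hat\theta_n)/K-Kb_n,\qquad u\in I.$$
By (4.14) and Lemma 3, it is likely that $T_n\ge\sqrt a\,\delta(\theta)^2/K-\|Y\|-K\varepsilon_n$. If $a^{1/4}\delta(\theta_n)\to\infty$, then $T_n\to\infty$ and $F_n^*(T_n)\to1$ in probability. Markov's inequality gives $1-q_B(p)\le(1-p)/\alpha$, so $\pi_{n,B}\to1$. ∎

### 4.6 Proof of Lemma 2

For $\psi\in\Psi$ and $|z|\le1/2$ we have $\mathbb Ee^{z\psi(E_1)}\le e^{Kz^2}$. Let each $w_i$ be a function of $E_1,\dots,E_{i-1}$, and let $z>0$ be a constant with $z|w_i|\le1/2$. The maximal inequality for non-negative supermartingales shows that, outside an event of probability $2e^{-x}$,
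$$\Big|\sum_{i\le k}w_i\psi(E_i)\Big|\le Kz\sum_{i\le k}w_i^2+\frac xz\qquad\text{for all }k\le k_n.\tag{4.16}$$

On $[a^{-3},3\log a]$, the class $\Psi$ has a uniform $1/a$-net of size at most $a^K$. Indeed, on this interval $\psi_u$ is $K\log a$-Lipschitz in $u$, and $|\psi_u|\le1/a$ for $u\ge a^4$. Replacing $\psi$ by a net point changes the sum in the lemma by at most $K$. So we may restrict $\psi$ to the net.

Take $w_i=r_i^j$, and note that $\sum_{i\le\bar N}w_i^2\le KQ(\theta')$. We prove one bound for each term of the minimum in $b_n$.

First, $\Theta'$ has a $K/a$-net of size at most $Kae^{H_n}$. Passing to a net point changes the sum and $Q$ by at most $K$. Apply (4.16) at all net points, with a small constant $z$ depending on $\zeta$ and with $x=H_n+K\log a$. This gives the bound $\zeta Q+K_\zeta(H_n+\log a)$.

Second, let $p=\lceil a^{2/3}\rceil$. Apply (4.16) to indicator weights, with $z=\sqrt{(\log a)/p}$ and $x=K\log a$. It is then likely that every sum of at most $p$ consecutive terms $\psi(E_i)$, $i\le k_n$, is bounded by $K\sqrt{p\log a}$. Split $\{1,\dots,\bar N\}$ into blocks of length $p$ and at most one shorter block. On a block $\mathcal B$, summation by parts gives
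$$\Big|\sum_{\mathcal B}w_i\psi(E_i)\Big|\le K\sqrt{p\log a}\,\Big(\min_{\mathcal B}|w_i|+\sum_{i,i+1\in\mathcal B}|w_{i+1}-w_i|\Big).$$
For a full block, the term with the minimum is at most $\zeta\sum_{\mathcal B}r_i^2+K_\zeta\log a$. By (4.13), the short block and all variation terms together contribute at most $K\sqrt{p\log a}$. There are at most $Ka^{1/3}$ blocks. The total is thus at most $\zeta Q+K_\zeta a^{1/3}\log a$, simultaneously for all $\theta'$. ∎

### 4.7 Proof of Lemma 3

The difficulty is that $\bar N$ depends on the summands. We replace it by a nearby count that is independent of their Gaussian approximation.

By Komlós et al. (1975, Theorem 4), proved in detail by Castelle and Laurent-Bonvalot (1998), the $E_i$ and independent Brownian bridges $B_i$ can be constructed so that
$$P\Big(\max_{k\le k_n}\sup_x\Big|\sum_{i\le k}\big\{1_{\{E_i\le x\}}-F(x)-B_i(F(x))\big\}\Big|>(K\log k_n+z)\log k_n\Big)\le Ke^{-z/K}$$
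for all $z>0$. Define
$$Z_i=-\int_0^\infty B_i(F(x))\,dx,\qquad Y_i(u)=\int_0^\infty ue^{-ux}B_i(F(x))\,dx+\frac{uZ_i}{(1+u)^2}.$$
Replacing $B_i(F(x))$ by $1_{\{E_i\le x\}}-F(x)$ in these formulas gives $E_i-1$ and $f_u(E_i)$. So the two pairs have the same covariances. Direct calculation shows that $\operatorname{Cov}(f_u(E_1),E_1)=0$, and that $f_\cdot(E_1)$ has the covariance of $Y$. Hence the $Y_i$ are independent copies of $Y$, and they are independent of the sequence $(Z_i)$.

Integrate the coupling bound over $[0,10\log a]$. Beyond that point the indicators equal one on (4.10), and the remaining terms have a total expected integral of at most $Kk_na^{-5}$. It is therefore likely that, for all $k\le k_n$,
$$\Big|\sum_{i\le k}(E_i-1-Z_i)\Big|+\sup_u\Big|\sum_{i\le k}(f_u(E_i)-Y_i(u))\Big|\le K\log^3a.\tag{4.17}$$

Draw $(E_i')$ from the conditional law of $(E_i)$ given $(Z_i)$, conditionally independently of everything else. Then $(E'_i)$ is i.i.d. exponential and independent of $(Y_i)$. It is likely to satisfy (4.10) and the bound on the first term in (4.17). Let $\Pi',N',\Lambda'$ be generated from it by (4.9).

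On these events, the partial sums of $(E_i)$ and $(E_i')$ differ by at most $K\log^3a$. By (4.10), $|\Pi-\Pi'|\le K\log^3a$ on $[0,k_n/5]$. With $D=\sup_t|\Lambda(t)-\Lambda'(t)|$, (4.9) and (4.10) give
$$|N(t)-N'(t)|\le|\Lambda(t)-\Lambda'(t)|+K\big(\sqrt{D\log a}+\log^3a\big),$$
$$|\Lambda(t)-\Lambda'(t)|\le R\int_0^t|N(s)-N'(s)|\,ds.$$
Gronwall's inequality yields $D\le K(\sqrt{D\log a}+\log^3a)$. So $D\le K\log^3a$, and $|\bar N-N'(1)|\le K\log^3a$.

Let $k'$ be $N'(1)$ truncated to $[1,k_n]$, and put $Y=k'^{-1/2}\sum_{i\le k'}Y_i$. Since $k'$ is independent of $(Y_i)$, this variable has exactly the required law. By (4.10), the sum of $1+E_i$ over the indices between $\bar N$ and $k'$ is at most $K\log^3a$. With (4.17), this gives
$$\Big\|\sum_{i\le\bar N}f_\cdot(E_i)-\sqrt{k'}\,Y\Big\|\le K\log^3a.$$
Finally, $|\sqrt{k'/\bar N}-1|\le Ka^{-1}\log^3a$, and $\|Y\|\le K\log a$ is likely. Dividing by $\sqrt{\bar N}$ completes the proof. ∎
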